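# AN APPROXIMATE COURCELLE THEOREM FOR RECOVERABLE ROBUST PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recoverable robust problem has three stages. A solution is fixed, an adversary changes up to $\Gamma$ data items, and the solution is repaired within limits on the costs and on the number of changes.

On graphs of bounded treewidth we give a quasi-polynomial approximation scheme for every such problem that is definable in monadic second-order logic. The adversary and the recovery may each have a fixed number of additive budgets. These budgets are relaxed by a factor $1+\varepsilon$, while $\Gamma$ is kept exactly. Under the Exponential Time Hypothesis the running time cannot be made polynomial in general. With a fourth stage the problem is NP-hard for every constant relaxation.

For shortest paths with $\Gamma$-scenarios on graphs of bounded treewidth, we obtain a $(1+\varepsilon)$-approximation in quasi-polynomial time if the recovery may use $(1+\varepsilon)k$ new arcs in place of $k$. Without the additional arcs, any approximation is NP-hard on series parallel graphs. With them, it is still NP-hard on planar graphs.

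## 1. Introduction

A route through a network often has to be planned before its costs are known, and can only be adjusted slightly afterwards. A standard model for the unknown costs is the $\Gamma$-scenario set $\mathcal S_\Gamma$. Every arc $a$ has a cost interval $[\underline c_a,\overline c_a]$ with $\underline c_a\ge0$, and at most $\Gamma$ arcs deviate from their lower bound. If no adjustment is allowed, a path with minimal worst-case costs can be found in polynomial time [2].

Recoverable robustness, due to Liebchen et al. [14], makes the adjustment part of the model. Puhl [17] (see also the journal version [4]) applied it to shortest paths in two settings and showed that both are **NP**-hard for $\mathcal S_\Gamma$. She also solved the first setting on series parallel graphs for interval scenarios, where the adversary has no real choice. We ask whether such a decomposition of the graph still helps when all three stages involve a choice.

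**Recoverable Robust Shortest Paths.** Let $G=(V,A)$ be a directed graph and $\mathcal P\neq\emptyset$ its set of simple $(s,t)$-paths. A scenario $S$ has the cost function $c^S$.

**Definition 1.1** ($k$-Arc-RRSP and Rent-RRSP [17]). Given first stage costs $c^D\ge0$ and $k\in\mathbb N$, the *$k$-Arc-RRSP* is to minimize
$$c_k(p)=c^D(p)+\max_{S\in\mathcal S_\Gamma}\ \min_{p'\in\mathcal P,\ |p'\setminus p|\le k}c^S(p')$$
over $p\in\mathcal P$. We write $\mathrm{OPT}_k$ for the minimum and use both symbols also for non-integral $k$. Given $0<\alpha<1$ and $\beta\ge0$, the *Rent-RRSP* is to minimize
$$\max_{S\in\mathcal S_\Gamma}\min_{p'\in\mathcal P}\big[\alpha c^S(p)+(1-\alpha)c^S(p')+(\alpha+\beta)c^S(p'\setminus p)\big].$$

Later results on the $k$-Arc-RRSP with $\mathcal S_\Gamma$ are mostly negative. Goerigk et al. [8] proved weak **NP**-hardness on series parallel graphs. Jackiewicz et al. showed that the problem is inapproximable on layered graphs [12] and that its variants with other recovery sets are $\Sigma_3^p$-hard [11]. Their approximation factors for acyclic graphs [10] depend on the cost data.

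**Three-Stage Problems.** Our algorithm uses no special property of paths, so we work in a general setting. Let $G=(V,A)$ be a directed graph whose vertices and arcs may carry marks from a fixed finite set. Put $E=V\cup A$ and $n=|E|\ge4$. Treewidth refers to the underlying undirected graph. A formula of monadic second-order logic (MSO) may use incidences and marks and may quantify over elements and subsets of $E$. Vectors are compared coordinatewise, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the $\ell_1$-norm, and logarithms are binary.

**Definition 1.2** (Three-Stage Problem). Fix an MSO formula $\psi(X,F,Y)$ and an integer $d\ge1$. An instance $I$ consists of $G$, a number $\Gamma\le n$ and, for every $e\in E$,

- *first stage costs* $c^D_e\in\mathbb Q$,
- a *price* $b_e\in\mathbb Q^d_{\ge0}$,
- *weights* $w_e(x,f,y)\in\mathbb Q^d_{\ge0}$ for $x,f,y\in\{0,1\}$.

For $X,F,Y\subseteq E$ let $w(X,F,Y)$ be the sum of all $w_e$, each evaluated at the three membership bits of $e$. For $\rho\ge1$, the set $X$ is *$\rho$-robust* if for every $F\subseteq E$ with
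$$|F|\le\Gamma\quad\text{and}\quad b(F)\le\rho^{-1}\mathbf 1$$
there is a set $Y\subseteq E$ with
$$G\models\psi(X,F,Y)\quad\text{and}\quad w(X,F,Y)\le\rho\mathbf 1 .$$
The *three-stage problem* is to find a $1$-robust set $X$ with minimal costs $c^D(X)$.

Here $X$ is the first decision, $F$ the scenario and $Y$ the recovery, and all budgets are scaled to $1$. The definition covers the recoverable robust versions of shortest paths, spanning trees, Steiner trees, perfect matchings, tours and vertex covers. It also covers fortification problems, in which $X$ protects elements against an attack $F$.

Our main result is Theorem 2.4. For fixed $\varepsilon>0$ and bounded treewidth, it finds in quasi-polynomial time a $(1+\varepsilon)$-robust set that costs no more than the best $1$-robust set, whenever the latter exists. This is best possible in two respects. Under the Exponential Time Hypothesis (ETH), there are formulas for which polynomial time is impossible, even on trees (Theorem 3.1). With one more stage, the problem is **NP**-hard on forests for every constant relaxation (Theorem 3.2).

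For shortest paths on graphs of bounded treewidth, we obtain quasi-polynomial approximation schemes for the Rent-RRSP and for the $k$-Arc-RRSP with constant $k$. If $k$ is part of the input, the scheme allows $(1+\varepsilon)k$ new arcs (Theorem 4.1). This allowance is necessary: without it the problem is strongly **NP**-hard and inapproximable on series parallel graphs, unless $\mathbf P=\mathbf{NP}$ (Theorem 4.2). Stronger hardness for these graphs was asked for in [12]. Among minor-closed graph classes, the scheme exists exactly for those of bounded treewidth, unless **NP** has quasi-polynomial algorithms (Corollary 4.5).

**Earlier Meta-Theorems.** Courcelle's theorem and its optimization version [5, 1] treat a single weighted stage. The closest result to ours is due to Dreier, Ganian and Hamm [6]. They also relax constraints by $1+\varepsilon$ and allow weights in two quantifier blocks, with a single weight term for each universal block. Their algorithm is faster and their comparisons are more flexible than ours, but their logic has no weighted third stage. Gima [7] extends Courcelle's theorem by optimality predicates, which covers the interdiction of all optimal solutions.

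We use geometric rounding as in [16, 13, 6], and we take its combination with a balanced decomposition from [13, 6]. The new ingredient is a hull operator for Pareto sets (Lemma 2.2). Like the convex hull, it is compatible with sums and unions. It is also accurate for nonconvex sets, and it is described by a constant number of parameters. Polynomials have been used to approximate a single Pareto curve in [15].

**Overview.** Section 2 contains the approximation scheme and Section 3 the two lower bounds. In Section 4 we return to shortest paths.

## 2. The Approximability of the Three-Stage Problem

**Tree Automata.** We use logic and treewidth only through the following standard form of Courcelle's theorem.

**Theorem 2.1** ([5, 1, 3]). *For every $\psi$ and $\tau$ there is a finite set $Q$ of states such that, for $G$ of treewidth at most $\tau$, the following can be computed in polynomial time:*

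- *a rooted binary tree $\mathcal T$ of height $h=\mathcal O(\log n)$ whose leaves are the elements of $E$,*
- *maps $\sigma_e:\{0,1\}^3\to Q$ for the leaves and $\sigma_v:Q\times Q\to Q$ for the inner nodes,*
- *a set $Q^+\subseteq Q$.*

*Evaluate each $\sigma_e$ at the membership bits of $e$ in $X,F,Y$, and each $\sigma_v$ at the states of the children of $v$. Then $G\models\psi(X,F,Y)$ if and only if the root gets a state in $Q^+$.*

To obtain this form, take a binary tree decomposition of the incidence graph with bounded width and logarithmic height [3], and attach every element as a leaf at its topmost bag. Run the tree automaton for $\psi$ on it. Subtrees without elements and nodes with one child are absorbed into the maps $\sigma_v$. We write $E_v$ for the set of leaves below $v$.

For fixed $X$ and $F$, a subtree is described by the weight vectors that $Y$ can attain in each state. Rounding leaves only polylogarithmically many vectors. A description of $X$, however, has to record how large $F$ must be to produce each *set* of vectors. The resulting bound on the number of descriptions is doubly exponential in a power of $\log n$, which is worse than enumerating all $X$. We therefore need a family of only polylogarithmically many sets that can replace all others, without an error at every level of $\mathcal T$.

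**Hulls.** A vector $w\in\mathbb R^d_{>0}$ is *$\eta$-balanced* if $w_i\ge\eta w_j$ for all $i,j$. Sums of $\eta$-balanced vectors are $\eta$-balanced. For sets of vectors, $P+P'$ denotes the Minkowski sum.

**Lemma 2.2.** *Let $0<\eta\le\frac12$ and $0<\theta\le1$. There are an integer $D=\mathcal O(\eta^{-4}\theta^{-2})$ and a map $H$ from finite sets of $\eta$-balanced vectors to subsets of $\mathbb R^d_{>0}$, with $H(\emptyset)=\emptyset$, such that:*

- **(H1)** *$P\subseteq H(P)$, and $z'\ge z\in H(P)$ implies $z'\in H(P)$.*
- **(H2)** *If $P+P'\subseteq P''$, then $H(P)+H(P')\subseteq H(P'')$.*
- **(H3)** *For every $z\in H(P)$ there is $w\in P$ with $w\le z+2\theta\|z\|\mathbf 1$.*
- **(H4)** *If $P\ne\emptyset$, there are $m\in\mathbb R^d_{>0}$ and a real polynomial $\pi$ of degree at most $D$ in each variable with*
$$H(P)=\{z\ge m:\ \pi(1/z_1,\dots,1/z_d)\le\theta\|z\|\}.$$

*Proof.* We measure how far a budget $z$ falls short of $P$ and average this over random rescalings of $z$. Rescaling commutes with addition, which will give (H2). A polynomial density will give (H4). We use the kernel from Landau's proof of the Weierstrass approximation theorem.

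Put $B=\eta^{-2}\ge4$, $r=\lceil(3B/\theta)^2\rceil$ and $D=2r+1$. Let $\xi_1,\dots,\xi_d$ be independent random variables on $[0,B]$ whose density $\varphi(x)$ is proportional to $(1-(x-1)^2/B^2)^r$.

*1. Observation:* $\mathbb E|\xi_i-1|\le\theta$.

*Proof:* Substitute $u=(x-1)/B$. The range of $u$ lies in $[-1,1]$ and contains $[0,1/(2\sqrt r)]$. On the latter interval $(1-u^2)^r\ge1-ru^2\ge\frac34$. Since $\int_{-1}^1|u|(1-u^2)^r\,du=1/(r+1)$, we get
$$\mathbb E|\xi_i-1|\le B\cdot\frac{1/(r+1)}{3/(8\sqrt r)}\le\frac{3B}{\sqrt r}\le\theta.\qquad\triangle$$

For $P\ne\emptyset$ let $m(P)$ be the coordinatewise minimum of $P$. For $z\in\mathbb R^d_{\ge0}$ define
$$g_P(z)=\min_{w\in P}\sum_{i=1}^d\max\{w_i-z_i,0\},\qquad \hat g_P(z)=\mathbb E\,g_P(\xi_1z_1,\dots,\xi_dz_d),$$
and set
$$H(P)=\{z\ge m(P):\ \hat g_P(z)\le\theta\|z\|\}.$$
The function $g_P$ is nonincreasing, is $1$-Lipschitz in $\|\cdot\|$, and vanishes on $P$. Hence $\hat g_P$ is nonincreasing, and the first observation gives
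$$|\hat g_P(z)-g_P(z)|\le\theta\|z\|.$$
This proves (H1). It also gives $g_P(z)\le2\theta\|z\|$ on $H(P)$, which proves (H3).

For (H2) we may assume that $P$ and $P'$ are nonempty. Then $m(P'')\le m(P)+m(P')$, and
$$g_{P''}(z+z')\le g_P(z)+g_{P'}(z')$$
for all $z,z'\ge0$. Rescale $z$ and $z'$ by the same $\xi$ and take expectations. This yields the same inequality for $\hat g$. Since $\|z+z'\|=\|z\|+\|z'\|$, property (H2) follows.

For (H4) let $\mu$ be the smallest coordinate occurring in $P$, and put $R=B\mu$.

*2. Observation:* $g_P(z)$ does not change if every $z_i$ is replaced by $\min\{z_i,R\}$.

*Proof:* Let $w^\circ\in P$ have a coordinate equal to $\mu$. By balance, $w^\circ\le(\mu/\eta)\mathbf 1$. If $w\in P$ has a coordinate above $R$, then all its coordinates exceed $\eta R=\mu/\eta$, so $w\ge w^\circ$. Thus only vectors $w\le R\mathbf 1$ matter in the minimum defining $g_P$. $\triangle$

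Let $z\ge m(P)$. Then $R/z_i\le B$. So $\min\{\xi_iz_i,R\}$ has the density $u\mapsto\varphi(u/z_i)/z_i$ on $[0,R)$, and its remaining mass lies at $R$. Throughout this range $\varphi$ is given by one polynomial of degree $2r$. Both the density and the remaining mass are therefore polynomials in $1/z_i$ of degree at most $D$. In other words, the distribution of $\min\{\xi_iz_i,R\}$ equals $\sum_{j=0}^Dz_i^{-j}\nu_j$, where the $\nu_j$ are finite signed measures on $[0,R]$ that do not depend on $z$. By independence and the second observation,
$$\hat g_P(z)=\sum_{j_1,\dots,j_d=0}^{D}z_1^{-j_1}\cdots z_d^{-j_d}\int g_P\ d(\nu_{j_1}\otimes\dots\otimes\nu_{j_d}).$$
This proves (H4). $\square$

**Blocking Labelings.** The hull of a sum need not be determined by the hulls of the summands, so we do not compute hulls. We let the adversary guess them, as a proof that no cheap recovery exists.

Assume w.l.o.g. that $1/\varepsilon$ is a positive integer, and put
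$$\kappa=\frac\varepsilon7,\qquad\eta=\frac{\kappa}{2d+2},\qquad\theta=\frac{\kappa}{2d},\qquad\delta=\frac{\kappa}{2h+2}.$$
We replace every weight vector $w_e=w_e(x,f,y)$ by
$$\tilde w_e=w_e+2\eta\,(\|w_e\|+1/n)\,\mathbf 1 .$$
The ratio of any two coordinates of $\tilde w_e$ is at least $2\eta/(1+2\eta)\ge\eta$, so $\tilde w_e$ is $\eta$-balanced. The totals satisfy $\tilde w=w+2\eta(\|w\|+1)\mathbf 1$. In particular,
$$w(X,F,Y)\le\mathbf 1\quad\Longrightarrow\quad\tilde w(X,F,Y)\le(1+\kappa)\mathbf 1.\tag{1}$$

Let $\Lambda=\{(\eta/n)(1+\delta)^j:j=0,1,\dots\}$, and let $\lceil z\rceil$ be the vector $z$ with every coordinate rounded up to $\Lambda$. Given vectors $z_e\ge(\eta/n)\mathbf 1$ at the leaves, their *rounded sum* at a leaf $e$ is $\lceil z_e\rceil$. At an inner node it is $\lceil z+z'\rceil$, where $z,z'$ are the rounded sums at the children. Rounded sums do not decrease towards the root. Since $(1+\delta)^{h+1}\le1+\kappa$, they lie between the true sum and $1+\kappa$ times the true sum. Let
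$$Z=\{z\in\Lambda^d:z\le(1+\kappa)^2\mathbf 1\}.$$
Then $|Z|\le(\varepsilon^{-1}\log n)^{\mathcal O(1)}$.

Let $\mathcal U$ be the family of all sets
$$\{z\in Z:\ z\ge m,\ \pi(1/z_1,\dots,1/z_d)\le\theta\|z\|\},$$
where $m\in Z$ and $\pi$ has degree at most $D$ in each variable. The family contains $\emptyset$. By (H4) it contains every set $H(P)\cap Z$: replace $m$ by $\lceil m\rceil$, and note that the set is empty if $\lceil m\rceil\notin Z$.

For fixed $z$, the inequality for $\pi$ defines a half-space in the space of the $(D+1)^d$ coefficients. An arrangement of $|Z|$ hyperplanes in this space has at most $(2|Z|+1)^{(D+1)^d}$ faces. Since $D=\mathcal O(\varepsilon^{-6})$,
$$|\mathcal U|\le|Z|\,(2|Z|+1)^{(D+1)^d}\le(\log n)^{\mathrm{poly}(1/\varepsilon)}.\tag{2}$$
We can list $\mathcal U$ within a time bound of the same form. Insert the points of $Z$ one at a time, and test both extensions of every pattern found so far by linear programming.

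Let $v$ be a node of $\mathcal T$ and $X,F\subseteq E_v$. A *labeling below $v$* for $(X,F)$ assigns a map $U_u:Q\to\mathcal U$ to every node $u$ in the subtree of $v$, subject to two conditions.

- **(L1)** Let $e$ be a leaf with membership bits $x,f$, and let $y\in\{0,1\}$. If $\lceil\tilde w_e(x,f,y)\rceil$ lies in $Z$, then it lies in $U_e(\sigma_e(x,f,y))$.
- **(L2)** Let $u$ have children $u',u''$, and let $z'\in U_{u'}(q')$ and $z''\in U_{u''}(q'')$. If $\lceil z'+z''\rceil$ lies in $Z$, then it lies in $U_u(\sigma_u(q',q''))$.

A map $U:Q\to\mathcal U$ is *blocking* if $U(q)=\emptyset$ for all $q\in Q^+$. A labeling of the whole tree is blocking if its map at the root is blocking.

**Lemma 2.3.** *Let $X,F\subseteq E$.*

1. *If $(X,F)$ has a blocking labeling, then no $Y$ satisfies $\psi(X,F,Y)$ and $w(X,F,Y)\le\mathbf 1$.*
2. *If no $Y$ satisfies $\psi(X,F,Y)$ and $w(X,F,Y)\le(1+\varepsilon)\mathbf 1$, then $(X,F)$ has a blocking labeling.*

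*Proof.* For the first claim, assume that such a set $Y$ exists. Let $q_v$ be the state of $(X,F,Y)$ at $v$, and let $z_v$ be the rounded sum of its weights $\tilde w_e$ at $v$. By (1), every $z_v$ lies in $Z$. Conditions (L1) and (L2) give $z_v\in U_v(q_v)$ by induction from the leaves. At the root $q_v\in Q^+$, so the labeling is not blocking.

For the second claim, let $P_{v,q}$ be the set of exact sums $\sum_{e\in E_v}\tilde w_e$ over all $Y\subseteq E_v$ that produce the state $q$ at $v$. Define
$$U_v(q)=H(P_{v,q})\cap Z\in\mathcal U.$$
Condition (L1) follows from (H1). If $u$ has children $u',u''$, then $P_{u',q'}+P_{u'',q''}\subseteq P_{u,\sigma_u(q',q'')}$. So (L2) follows from (H2) and the upward closure in (H1).

Suppose that $z\in U_v(q)$ for the root $v$ and some $q\in Q^+$. By (H3), some $Y$ satisfies $\psi(X,F,Y)$ and
$$w(X,F,Y)\le\tilde w(X,F,Y)\le z+2\theta\|z\|\mathbf 1\le(1+\kappa)^3\mathbf 1\le(1+\varepsilon)\mathbf 1.$$
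This contradicts the assumption, so the labeling is blocking. $\square$

Note that the error of the hull enters only once, at the root.

**The Algorithm.** The *rounded price* of $F$ at $v$ is the rounded sum at $v$ of the vectors $f_eb_e+(\eta/n)\mathbf 1$, where $f_e$ indicates whether $e\in F$. The *table* of a set $X\subseteq E_v$ has an entry $\mathrm{tab}_{v,X}(z,U)$ for every $z\in Z$ and every $U:Q\to\mathcal U$. This entry is the minimal size of a set $F\subseteq E_v$ such that

- $|F|\le\Gamma$,
- $F$ has the rounded price $z$ at $v$, and
- $(X,F)$ has a labeling below $v$ with $U_v=U$.

It is $\infty$ if there is no such set.

Let $v$ have children $v',v''$, and put $X'=X\cap E_{v'}$ and $X''=X\cap E_{v''}$. The two subtrees interact only through the rounded price and through (L2) at $v$. Hence
$$\mathrm{tab}_{v,X}(z,U)=\min\big\{\mathrm{tab}_{v',X'}(z',U')+\mathrm{tab}_{v'',X''}(z'',U'')\big\}.\tag{3}$$
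The minimum ranges over all $z',z''\in Z$ with $\lceil z'+z''\rceil=z$ and all $U',U''$ that satisfy (L2) together with $U$. Values above $\Gamma$ are replaced by $\infty$. A table at the root is *safe* if its entry is $\infty$ whenever $z\le\mathbf 1$ and $U$ is blocking.

---

**Algorithm 1** Safe Tables

**Input:** An instance of the three-stage problem and $\varepsilon$.

**Output:** A first decision $X$, or the statement that no $1$-robust set exists.

**1. Step:** Compute $\mathcal T$ with its maps, the grid $Z$ and the family $\mathcal U$.

**2. Step:** At every leaf $e$ compute the tables of $\emptyset$ and $\{e\}$. At every inner node combine all pairs of tables stored at its children by (3). At every node store each distinct table once, with a cheapest set found for it.

**3. Step:** Return a cheapest stored set with a safe table at the root. If there is none, report that no $1$-robust set exists.

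---

**Theorem 2.4.** *Fix $\psi$, $d$ and $\tau$. Given $0<\varepsilon\le1$ and an instance $I$ of treewidth at most $\tau$, Algorithm 1 either reports correctly that no $1$-robust set exists, or returns a $(1+\varepsilon)$-robust set $X$ with $c^D(X)\le c^D(X^*)$ for every $1$-robust set $X^*$. It is deterministic and runs in time*
$$2^{(\log n)^{\mathrm{poly}(1/\varepsilon)}}\cdot|I|^{\mathcal O(1)}.$$

*Proof.* We first relate safe tables to robustness.

*1. Observation:* A $1$-robust set has a safe table.

*Proof:* Otherwise there is a set $F$ with $|F|\le\Gamma$, rounded price at most $\mathbf 1$, and a blocking labeling. Then $b(F)\le\mathbf 1$, and the first part of Lemma 2.3 contradicts robustness. $\triangle$

*2. Observation:* A set $X$ with a safe table is $(1+\varepsilon)$-robust.

*Proof:* Let $|F|\le\Gamma$ and $b(F)\le(1+\varepsilon)^{-1}\mathbf 1$. Every coordinate of the rounded price of $F$ is at most
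$$(1+\kappa)\Big(\frac1{1+\varepsilon}+\eta\Big)\le(1+\kappa)(1-3\kappa)\le1.$$
Since the table is safe, $(X,F)$ has no blocking labeling. The second part of Lemma 2.3 provides the recovery $Y$. $\triangle$

By (3), the table at a node is determined by the tables at its children, and $c^D$ is additive. By induction, Step 2 therefore finds at every node $v$ all tables of subsets of $E_v$, each with a cheapest subset having that table. Correctness follows from the two observations.

By (2), a table has $M=|Z|\cdot|\mathcal U|^{|Q|}\le(\log n)^{\mathrm{poly}(1/\varepsilon)}$ entries, all in $\{0,\dots,\Gamma,\infty\}$. So at most $(n+2)^M$ tables are stored at a node. Combining two of them takes time polynomial in $M$ and $|I|$. This gives the stated bound. $\square$

If $X$ is given, only one table per node is needed. For fixed $\varepsilon$ we can then certify in polynomial time that $X$ is $(1+\varepsilon)$-robust or that it is not $1$-robust.

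## 3. The Three-Stage Problem And Its Limits

**Selections.** We use the following view of a 3SAT instance with $N$ variables and clauses in total. Every variable gives a *left group* of two *items*, which carry its two literals. Every clause gives a *right group* with one item for each of its literals. A *selection* takes one item from every group. A *conflict* is a pair of a selected left item and a selected right item carrying the same literal.

Reading the selected left items as the false literals, we see that the instance is satisfiable if and only if it has a selection without conflict. Under ETH this cannot be decided in time $2^{o(N)}$ [9].

**Running Time.** The case $c=2$ of the next theorem excludes a polynomial version of Theorem 2.4. Larger values show that the exponent of $\log n$ must grow with the formula, even for $\varepsilon=1$.

**Theorem 3.1.** *Assume ETH. For every integer $c\ge2$ there is a formula $\psi$ such that no algorithm with running time $2^{\mathcal O((\log n)^{c-1})}$ distinguishes instances with a $1$-robust set from instances without a $2$-robust set. This holds on trees with $d=1$ and $b=0$.*

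*Proof.* Put $L=\lceil(2N)^{1/c}\rceil\ge2$. Give the literals $\ell$ distinct names $\nu(\ell)\in\{1,\dots,L\}^c$, and let $u(\ell)=(\nu(\ell),L\mathbf 1-\nu(\ell))\in\{0,\dots,L\}^{2c}$. A left item carrying $\ell$ gets the vector $u(\ell)$, and a right item carrying $\ell$ gets $L\mathbf 1-u(\ell)$. The vectors of a left and a right item add up to $L\mathbf 1$ if their literals agree. Otherwise some coordinate of their sum is at most $L-1$.

The tree $G_0$ is a single vertex, called a *terminal*. The root of $G_i$ is called a *hub*. Its children are the groups, and the children of a group are its items. For $j=1,\dots,2c$, every item gets as many copies of $G_{i-1}$ as its $j$th coordinate states, attached by arcs with the mark $j$. Further marks indicate the types of the vertices. Let $G=G_L$ and $\Gamma=n$. Then $\log n=\mathcal O(N^{1/c}\log N)$.

Call $F$ *proper* if at every hub it contains exactly one left and one right item, and both lie in $X$. The formula $\psi$ states:

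- $X$ contains exactly one item of every group.
- If $F$ is proper, then $Y$ contains the root, and for every hub in $Y$ there is a mark $j$ such that $Y$ contains all $j$-children of the two items of that hub in $F$.

A terminal in $Y$ has the weight $(L-1)^{-L}$. All other weights are $0$.

If the 3SAT instance is satisfiable, let $X$ be a selection without conflict at every hub. For a set $F$ that is not proper, take $Y=\emptyset$. Otherwise build $Y$ from the root downwards, always choosing a mark for which the two items have at most $L-1$ children together. Then $Y$ contains at most $(L-1)^L$ terminals, so $X$ is $1$-robust.

If the instance is unsatisfiable, every set $X$ satisfying the first condition has a conflict at every hub. Let $F$ consist of one conflict per hub. Every feasible $Y$ then contains at least $L^L$ terminals and has weight at least $(L/(L-1))^L>2$. So no set is $2$-robust.

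Since $(\log n)^{c-1}=o(N)$, the assumed algorithm would contradict ETH. $\square$

**A Fourth Stage.** We now let the adversary move first with a set $W\subseteq E$. Given a formula $\psi(W,X,F,Y)$, every $W$ defines a three-stage problem.

Here and in Section 4 we encode literals by sets. Let $m=2\lceil\log(2N)\rceil$, and give the literals $\ell$ distinct sets $A_\ell\subseteq\{1,\dots,m\}$ of size $m/2$. The *code* of a left item carrying $\ell$ is $A_\ell$. The code of a right item carrying $\ell$ is the complement of $A_\ell$. A left and a right item have disjoint codes if and only if they carry the same literal.

**Theorem 3.2.** *There is a formula $\psi(W,X,F,Y)$ such that, for every constant $\rho\ge1$, it is **NP**-hard to distinguish the following cases:*

- *For every $W$ there is a $1$-robust set.*
- *For some $W$ there is no $\rho$-robust set.*

*This holds on forests of height four with $d=1$ and $b=0$.*

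*Proof.* Fix an integer $K>4\rho+1$ and put $\Gamma=4K^m$, which is polynomial in $N$. The forest has $\Gamma$ identical components. In each of them the children of the root are the groups, and their children are the items. For every $i$ in its code, an item has a child with $K^i$ leaves. We call this set of leaves a *star*. A star is *full* if it is contained in $F$.

The formula is true if $W$ does not contain exactly one item of every group. Otherwise it requires in every component that

- $X$ contains exactly one left and one right item, and both lie in $W$, and
- for at least one of these two items, $Y$ contains all its full stars.

Every element of $Y$ has the weight $(K-1)/\Gamma$, and all other weights are $0$.

Let the 3SAT instance be unsatisfiable. If $W$ is not a selection in every component, then $Y=\emptyset$ is always feasible. Otherwise let $X$ take a conflict in every component. Consider any $F$ with $|F|\le\Gamma$ and a component in which one of the two items has a full star. Let $K^i$ be the largest size of such a star. The codes are disjoint, so the full stars of the other item have total size at most
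$$\sum_{j=1}^{i-1}K^j\le\frac{K^i}{K-1}.$$
Choosing these stars in every such component gives $|Y|\le|F|/(K-1)$. Hence $X$ is $1$-robust.

Let the instance be satisfiable, and let $W$ be a selection without conflict in every component. For any $X$ of the required form, the two items of each component have stars of a common size $K^i$. Add both stars to $F$, one component after another, until $|F|\ge\Gamma/2$. Each step adds between $2$ and $\Gamma/2$ elements, so the process ends with $|F|\le\Gamma$. Every feasible $Y$ has at least $|F|/2\ge\Gamma/4$ elements. Its weight is at least $(K-1)/4>\rho$. $\square$

## 4. The $k$-Arc-RRSP And The Rent-RRSP

**Bounded Treewidth.** In the following theorem $k$, $\Gamma$, $\alpha$ and $\beta$ are part of the input, and costs are rational numbers in binary.

**Theorem 4.1.** *Fix $\tau$ and $\varepsilon>0$. On graphs of treewidth at most $\tau$ with $\mathcal S_\Gamma$, one can compute in quasi-polynomial time*

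1. *a path $p$ with $c_{(1+\varepsilon)k}(p)\le(1+\varepsilon)\,\mathrm{OPT}_k$ for the $k$-Arc-RRSP,*
2. *a $(1+\varepsilon)$-approximate solution of the Rent-RRSP.*

*Proof.* Assume $\varepsilon\le\frac12$. Both objectives are nondecreasing in the scenario costs. So it suffices to consider scenarios that raise a set $F$ of at most $\Gamma$ arcs to their upper bounds. Write $c^0_a=\underline c_a$ and $c^1_a=\overline c_a$. Let $\psi$ state that $X$ and $Y$ are the arc sets of simple $(s,t)$-paths. All prices and all vertex weights are $0$.

For the $k$-Arc-RRSP, scale the costs to integers. For a bound $C>0$ take $d=2$ and
$$w_a(x,f,y)=\Big(\frac{x\,c^D_a+y\,c^f_a}{C},\ \frac{y(1-x)}{\max\{k,1/2\}}\Big).$$
A path $p$ is $1$-robust if and only if $c_k(p)\le C$. If it is $(1+\varepsilon)$-robust, then $c_{(1+\varepsilon)k}(p)\le(1+\varepsilon)C$.

Run Algorithm 1 with $C=\frac12$. If it returns a path, that path has the value $0$ by integrality. Otherwise $\mathrm{OPT}_k>0$, and we count $C=0$ as a failure. The algorithm succeeds for $C=1+c^D(A)+\overline c(A)$. Bisection finds an integer $C$ with a success at $C$ and a failure at $C-1$. The failure implies $\mathrm{OPT}_k\ge C$, so the path returned for $C$ is as claimed.

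For the Rent-RRSP take $d=1$ and
$$w_a(x,f,y)=\frac{c_a^f\,\big(\alpha x+(1-\alpha)y+(\alpha+\beta)y(1-x)\big)}{C}.$$
Scale the costs so that all numerators are integers, and search for $C$ in the same way. $\square$

For constant $k$ we may choose $\varepsilon$ with $\varepsilon k<1$. Then no additional arc is used, and the first part is an approximation scheme in the usual sense. In both settings a best recovery for the revealed scenario can be found in polynomial time [17].

The proof remains valid if $\mathcal P$ is replaced by any MSO-definable family of sets. To limit the number of removed elements or the symmetric difference, replace $y(1-x)$ in the second coordinate by $x(1-y)$ or $|x-y|$.

**Series Parallel Graphs.** Both reductions below use a *selection graph*. Every item is represented by a path of $k+1$ arcs without any costs, followed by a gadget. The items of a group are composed in parallel, and the groups are composed in series. A first stage path defines a selection. Its recovery must use the same items, since entering another item takes more than $k$ new arcs.

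**Theorem 4.2.** *On series parallel graphs with $\mathcal S_\Gamma$ and all costs and cost bounds in $\{0,1\}$, deciding whether $\mathrm{OPT}_k=0$ is strongly **NP**-hard if $k$ and $\Gamma$ are part of the input. Hence no polynomial algorithm that keeps $k$ exactly achieves any approximation factor, unless $\mathbf P=\mathbf{NP}$.*

*Proof.* Identify the literals with distinct numbers $\ell\in\{1,\dots,2N\}$. Put $\Gamma=9N^2$ and $k=(N+1)\Gamma-1$. A left item carrying $\ell$ has the size $2N+\ell$, and a right item carrying $\ell$ has the size $\Gamma-2N-\ell$.

The selected left items have total size at most $4N^2<\Gamma$. Two right items have total size above $\Gamma$, and so do one right item and two left items. A single right item has size below $\Gamma$. Thus a set of selected items has total size exactly $\Gamma$ if and only if it is a conflict.

The gadget of an item of size $\omega$ is a bundle of $\omega$ parallel arcs, together with a parallel detour of $(N+1)\omega$ arcs. Bundle arcs have $c^D=0$ and the interval $[0,1]$. Detour arcs have $c^D=1$ and the interval $[0,0]$. Consider a first stage path with $c^D(p)=0$, which therefore uses no detour.

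If its selection has a conflict, the adversary raises the two corresponding bundles. A recovery without costs then needs $(N+1)\Gamma>k$ new arcs. If there is no conflict, then in any scenario the selected bundles in which all arcs deviate have total size at most $\Gamma-1$. The recovery takes their detours and at most one new arc in every other group. It has no costs and uses at most $(N+1)(\Gamma-1)+N=k$ new arcs. $\square$

The running time in Theorem 2.4 is doubly exponential in a power of $1/\varepsilon$. A doubly exponential dependence is needed already for shortest paths.

**Theorem 4.3.** *Assume ETH. No algorithm achieves the guarantee in the first part of Theorem 4.1 in time $2^{2^{o(1/\varepsilon)}(\log|I|)^{\mathcal O(1)}}$, even on series parallel graphs with $\Gamma=2$.*

*Proof.* Take the codes from Section 3. Add $m+1$ to every left code and $m+2$ to every right code. Now two selected items have disjoint codes if and only if they form a conflict. Put $R=m+3$ and $k=2R$.

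The gadget of an item has one direct arc with $c^D=0$ and the interval $[0,k+1]$. For every integer $i$ such that $|i|$ lies in the code, it has a parallel detour with $R+i$ arcs. This detour has total first stage costs $k+1$ and fixed total scenario costs $R-i$.

A path $p$ with $c_k(p)\le k$ uses no detour. If just one of its direct arcs is raised, any detour of that gadget gives a recovery with at most $k$ new arcs and costs at most $k$. If two are raised to $k+1$, such a recovery needs detours $i$ and $i'$ with
$$2R+i+i'\le k\qquad\text{and}\qquad2R-i-i'\le k.$$
This means $i'=-i$, which is possible if and only if the two codes intersect. Hence $c_k(p)\le k$ if and only if $p$ uses no detour and its selection has no conflict.

The instance has size $N(\log N)^{\mathcal O(1)}$, and $k=\mathcal O(\log N)$. For $\varepsilon=1/(k+1)$ we have $(1+\varepsilon)k<k+1$. On a satisfiable instance the algorithm must therefore return a selection without conflict. It would decide 3SAT in time $2^{N^{o(1)}}$. $\square$

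**Planar Graphs.** The next reduction makes the two paths share literal arcs, as in Theorem 2.3 of [17]. Jackiewicz et al. [10] proved hardness for graphs that become planar and acyclic after deleting $\mathcal O(k)$ arcs. We need a planar graph and a gap in the number of new arcs.

**Theorem 4.4.** *For every constant $\lambda\ge1$ it is **NP**-hard to distinguish $\mathrm{OPT}_k=0$ from $\mathrm{OPT}_{\lambda k}\ge1$ on planar directed graphs, with a single scenario and $k$ part of the input.*

*Proof.* Take a 3SAT instance, w.l.o.g. with an odd number of variables and an odd number of clauses. Across a square, draw for every variable a row of two horizontal lines, one for each of its literals. For every clause draw a column of three vertical lines, one for each of its literals. Number the rows from the bottom and the columns from the left. Odd rows run to the right and even rows to the left. Odd columns run upwards and even columns downwards.

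Outside the square, the lines of each row start in a common vertex and end in a common vertex. An arc joins the end of each row to the start of the next. The columns are connected in the same way. The vertex $s$ lies at the lower left corner and has arcs to the starts of the first row and the first column. The ends of the last row and the last column have arcs to $t$ at the upper right corner. All arcs of the row system are *red*, and all arcs of the column system are *blue*.

Put a vertex at every crossing, and let $k$ be the resulting number of blue arcs. Wherever two lines of the same literal cross, stretch the vertex into a *shared path* of $\lfloor\lambda k\rfloor+1$ arcs. Both incoming arcs enter its first vertex, and both outgoing arcs leave its last vertex. The incoming arcs are consecutive around a crossing, so the graph stays planar. The costs $(c^D,c^S)$ are $(0,1)$ on red arcs, $(1,0)$ on blue arcs and $(0,0)$ on shared paths.

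A path $p$ with $c^D(p)=0$ follows one line in every row, and we read these lines as the true literals. A path $p'$ with $c^S(p')=0$ follows one line in every column, so it picks a literal in every clause. If all picked literals are true, then $p'\setminus p$ contains only blue arcs, and $|p'\setminus p|\le k$. Otherwise $p'\setminus p$ contains a whole shared path, and $|p'\setminus p|>\lambda k$. Thus $\mathrm{OPT}_k=0$ for a satisfiable instance, and every path with $c_{\lambda k}(p)<1$ defines a satisfying assignment. $\square$

**Corollary 4.5.** *Let $\mathcal C$ be a minor-closed class of undirected graphs, and assume that 3SAT has no quasi-polynomial algorithm. On directed graphs whose underlying simple graph lies in $\mathcal C$, the $k$-Arc-RRSP with $\mathcal S_\Gamma$ has a scheme as in the first part of Theorem 4.1 if and only if $\mathcal C$ has bounded treewidth.*

*Proof.* For bounded treewidth apply Theorem 4.1. A minor-closed class of unbounded treewidth contains all planar graphs [18]. Take the instances of Theorem 4.4 with $\lambda=2$. The scheme with $\varepsilon=1$ would return a satisfying assignment whenever one exists. $\square$

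## 5. Conclusions

On graphs of bounded treewidth, every MSO-definable three-stage problem with a fixed number of additive budgets can be solved in quasi-polynomial time once these budgets are relaxed by $1+\varepsilon$. In this generality the running time cannot be polynomial under ETH, and a fourth stage makes the relaxed problem **NP**-hard. For the $k$-Arc-RRSP on series parallel graphs, an arbitrarily small constant fraction of additional recovery turns an inapproximable problem into one with a quasi-polynomial approximation scheme.

Theorem 3.1 concerns specially constructed formulas and does not apply to shortest paths. It remains open whether the schemes of Theorem 4.1 can be made polynomial for fixed $\varepsilon$.
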